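\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\SSS}{\mathcal{S}_1}
\newcommand{\oF}{\overline{F}}
\newcommand{\uF}{\underline{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{Fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Exact Chung type rates for the local empirical process at every function of the Strassen set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\xi_n$ be the normalized local uniform empirical process, with a bandwidth such that $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n/\log\log n\to\infty$. For every $f$ in the Strassen set we identify constants $\e_n$ such that $\liminf\|\xi_n-f\|/\e_n=1$ almost surely. They are defined through a Poisson entropy and a Brownian small ball probability. This removes the restrictions on the target and the additional bandwidth conditions from a theorem of Varron. We evaluate the Brownian term when $f$ has energy less than one, and when $f$ has a linear expansion with quadratic remainder at almost every point.
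\end{abstract}

\section{Introduction}
Let $F_n$ be the empirical distribution function of the first $n$ terms of a sequence $(U_i)$ of independent uniform variables on $[0,1]$. The empirical and quantile processes are $\alpha_n(t):=n^{1/2}(F_n(t)-t)$ and $\beta_n(t):=n^{1/2}(F_n^{-1}(t)-t)$. We write $\|\cdot\|$ for the sup-norm of a function and for the total variation norm of a measure, and $W$ for a Wiener process. Let $\HH$ be the space of absolutely continuous functions on $[0,1]$ with $g(0)=0$ and $J(g):=\int_0^1g'^2<\infty$. The Strassen set is $\SSS:=\{g\in\HH:J(g)\le1\}$. Put $L=L_n:=\log\log n$. Mason \cite{Mason} proved that, when
\begin{equation}\label{H}
a_n\downarrow0,\qquad na_n\uparrow\infty,\qquad na_n/L\to\infty,
\end{equation}
the sequence
\[\xi_n:=\frac{\alpha_n(a_n\cdot)}{\sqrt{2a_nL}}\]
is almost surely relatively compact with cluster set $\SSS$. A functional Chung type law gives the speed at which such a sequence approaches a given $f\in\SSS$.

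For the Wiener process, the case $J(f)<1$ was settled by Cs\'aki \cite{Csaki} and de Acosta \cite{Acosta}, and Grill \cite{Grill} found the order of the rate for every $f$. When $J(f)=1$, exact constants were obtained by Gorn and Lifshits \cite{GL} for $f'$ of bounded variation, and by Berthet and Lifshits \cite{BL} for a class with locally infinite variation that contains the power functions.

Deheuvels \cite{Deh} treated $\xi_n$ when $J(f)<1$ and $na_n/L^3\to\infty$, and obtained $\liminf L\|\xi_n-f\|=\pi/(4\sqrt{1-J(f)})$. Varron \cite[Theorem 3]{Varron} treated the two classes of \cite{GL,BL}. Writing $\chi_f/\nabla_f(L)$ for the Wiener rate, he showed that it is also the rate for $\xi_n$ provided that
\begin{equation}\label{V}
a_nL\to0,\qquad na_n/(L\nabla_f^2(L))\to\infty.
\end{equation}
Both results rest on strong approximation. Shifted small balls of the Poisson process were estimated directly by Deheuvels and Lifshits \cite{DL} and, under a finite variation assumption on the shift, by Shmileva \cite{Shm}. With the latter estimate, Berthet \cite{Ber} found non-Brownian Chung rates for a related object, the set of all increments of $\alpha_n$ of length $a_n$, when $na_n=O((\log n)^{7/3})$ and $f'$ has bounded variation.

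We determine the exact rate for $\xi_n$ at every $f\in\SSS$, assuming only \eqref{H}. The main step compares Poisson and Brownian probabilities of a narrow tube around a function that has no regularity beyond finite energy. The results are stated in \S2 and proved in \S3.

\section{Main Results}
Fix $f\in\SSS$ and set $T:=\sqrt{2L}$, $N:=na_n$ and $\delta=\delta_n:=T/\sqrt N$. Under \eqref{H}, $\delta\to0$. Let
\[h_n(x):=\frac{2}{\delta^2}\big((1+\delta x)\log(1+\delta x)-\delta x\big)\quad(x\ge-1/\delta),\]
and $h_n(x):=\infty$ for $x<-1/\delta$. Put $J_n(g):=\int_0^1h_n(g')$ and $b_n:=a_nf(1)^2/(1-a_n)$. For $\e>0$ define
\begin{align*}
I(\e)&:=\inf\{J(g):g\in\HH,\ \|g-f\|\le\e\},\\
I_n(\e)&:=b_n+\inf\{J_n(g):g\in\HH,\ \|g-f\|\le\e\},\\
\Psi_n(\e)&:=-\log\PP(\|W/T-f\|\le\e)-LI(\e).
\end{align*}
The function $\Psi_n$ does not depend on the bandwidth. For large $n$, set
\[\e_n:=\sup\Big\{\e:I_n(\e)+\frac{\Psi_n(\e)}{L}>1\Big\},\qquad
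e_n:=\sup\Big\{\e:I_n(\e)+\frac{\pi^2}{16L^2\e^2}>1\Big\}.\]
With $I$ in place of $I_n$, the second definition gives Grill's rate.

\begin{theo}\label{t1}
Assume \eqref{H}. For every $f\in\SSS$, almost surely,
\[\liminf_{n\to\infty}\frac{\|\xi_n-f\|}{\e_n}=1.\]
Moreover $(1-o(1))e_n\le\e_n\le C_0e_n$ for large $n$, where $C_0$ is a universal constant.
\end{theo}

\begin{coro}\label{c1}
Let $f\in\SSS$ and define $q_n$ by $\PP(\|W/T-f\|\le q_n)=1/\log n$. If \eqref{H} holds, $a_nL^{2/3}\to0$ and $na_nq_n^2/L\to\infty$, then $\e_n\sim q_n$.
\end{coro}

\begin{rem}
For Varron's targets, $q_n\sim\chi_f/\nabla_f(L)$ by \cite[Inequality 3.1]{Varron}. The corollary therefore extends his theorem to all of $\SSS$ and weakens the first condition in \eqref{V}. For a general $f$ we have no closed form for $\Psi_n$. The next two theorems eliminate it for large classes of targets.
\end{rem}

Let $s_n$ be the sup-norm distance from $f$ to $\{g\in\HH:g'\ge-1/\delta\}$.

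\begin{theo}\label{t2}
Assume \eqref{H}.

(i) If $J(f)<1$, then $\e_n\sim\max\big\{s_n,\ \pi/(4L\sqrt{1-J(f)})\big\}$.

(ii) Suppose that $J(f)=1$, that $f'$ has no version of bounded variation, and that for almost every $t$
\begin{equation}\label{peano}
f(t')-f(t)-(t'-t)f'(t)=O((t'-t)^2)\quad\text{as }t'\to t.
\end{equation}
Then $\e_n\sim e_n$.
\end{theo}

\begin{rem}
If $J(f)<1$ and $f'$ is bounded below, then $s_n=0$ eventually, and Deheuvels' limit holds under \eqref{H} alone. For $f(t)=-ct^\alpha$ with $1/2<\alpha<1$ and small $c>0$, we have $s_n=\sup_t(ct^\alpha-t/\delta)\asymp\delta^{\alpha/(1-\alpha)}$. This term dominates when $na_n=o(L^{2/\alpha-1})$, so no exponent below $3$ works for all interior targets. Condition \eqref{peano} holds whenever a version of $f'$ is differentiable almost everywhere, even if its singularities are dense.
\end{rem}

Now let $J(f)=1$ and let $f'$ have bounded variation. Then $f'(t)=\mu_0((t,1])$ a.e.\ for a finite signed measure $\mu_0$ on $(0,1]$. Write its Lebesgue decomposition as $\mu_0=-f''dt+\mu_0^s$. Let $\Lambda(p)$ be the largest Dirichlet eigenvalue of $\frac12\frac{d^2}{dy^2}+py$ on $(-1,1)$, and set
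\begin{align*}
\Theta_f(x)&:=2x\|\mu_0^s\|+\frac1{2x^2}\int_0^1\Lambda(4x^3f''(t))\,dt,\\
\kappa_n&:=b_n+J_n(f)-1=b_n-\frac{\delta}{3}\int_0^1f'^3+\frac{\delta^2}{6}\int_0^1f'^4+O(\delta^3).
\end{align*}

\begin{theo}\label{t3}
Assume \eqref{H}, $J(f)=1$, and that $f'$ has bounded variation. Then $\Theta_f$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Along any sequence of integers on which $L^{2/3}\kappa_n\to\kappa\in[-\infty,\infty]$,
\[\e_n\sim\begin{cases}
\pi/(4L\sqrt{-\kappa_n})&\text{if }\kappa=-\infty,\\
\Theta_f^{-1}(\kappa)L^{-2/3}&\text{if }\kappa\in\mathbb R,\\
\kappa_n/(2\|\mu_0\|)&\text{if }\kappa=+\infty.
\end{cases}\]
\end{theo}

\begin{rem}
The value $\Theta_f^{-1}(0)$ is the constant $\chi_f$ of \cite{GL}, and the two extreme regimes are analogous to those of \cite{Ber}. We have $\kappa=0$ when $a_nL^{2/3}\to0$ and $na_n/L^{7/3}\to\infty$. Both conditions are sharp: for $f(t)=t$, a positive finite limit in either one changes the constant. If $f(1)=\int f'^3=0$, then \eqref{H} and $na_n/L^{5/3}\to\infty$ already give $\kappa=0$.
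\end{rem}

Our tools also improve the clustering result \cite[Theorem 2]{Varron}. It states that, under \eqref{H} and $na_n/L^{7/3}\to\infty$, almost surely $\limsup L^{2/3}\dist(\xi_n,\SSS)\le\epsilon_1$ for a universal $\epsilon_1$. Its quantile version is stated there under $na_n/L^{11/3}\to\infty$.

\begin{propo}\label{p1}
If \eqref{H} holds and $na_n/L^{7/3}\to\infty$, then almost surely
\[\limsup_{n\to\infty}L^{2/3}\dist\big(\beta_n(a_n\cdot)/\sqrt{2a_nL},\,\SSS\big)\le3\epsilon_1.\]
\end{propo}

\section{Proofs}
Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\Var$ is the total variation of a function.

\subsection{Proof of Theorem \ref{t1}}
We show that $P_n(\e):=\PP(\|\xi_n-f\|\le\e)$ crosses the level $e^{-L}$ sharply at $\e_n$. We recenter at the function of least energy in the tube, as in \cite{Grill,BL}, change the Poisson intensity, as in \cite{DL,Shm}, and cut time into blocks, as in Mogulskii \cite{Mog}.

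\paragraph{The taut string.}
Let $f_\e$ be the minimizer in $I(\e)$. The following is the Kuhn--Tucker condition for this convex problem, in which $f$ is strictly feasible.

\begin{Fact}\label{kkt}
There is a finite signed measure $\mu_\e$ on $(0,1]$ such that $f_\e'(t)=\mu_\e((t,1])$ and $(f-f_\e)\,d\mu_\e=\e\,d|\mu_\e|$.
\end{Fact}

We always use this version of $f_\e'$, which vanishes at $1$. Note that
\begin{equation}\label{sign}
\|g-f\|\le\e\quad\Longrightarrow\quad(g-f_\e)\,d\mu_\e=|g-f_\e|\,d|\mu_\e|.
\end{equation}
Let $h$ be convex with $h'(0)=0$, and $C^2$ on a compact interval containing the range of $f_\e'$. Then $h'(f'_\e(t))=2\mu^h((t,1])$, where $d\mu^h/d\mu_\e(t)\ge0$ is the mean of $h''/2$ between $f_\e'(t-)$ and $f_\e'(t)$. For $g\in\HH$ with $\|g-f\|\le\e$, integration by parts gives
\begin{multline}\label{ident}
\int h(g')-\int h(f_\e')=2\int|g-f_\e|\,d|\mu^h|\\
+\int\big[h(g')-h(f'_\e)-h'(f'_\e)(g'-f_\e')\big]\ge0.
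\end{multline}
This is the familiar minimality of the taut string for all convex energies (see \cite{LS}). In particular
\begin{equation}\label{quad}
J(f)-I(\e)=2\e\|\mu_\e\|+J(f-f_\e).
\end{equation}
By lower semicontinuity $I(0+)=J(f)$, so $f_\e'\to f'$ in $L^2$ as $\e\to0$. Also, if the slopes of some $g$ in the tube lie in a closed interval containing $0$, then so do those of $f_\e$: take $h$ vanishing exactly on that interval.

For $\e<s_n$ we have $I_n(\e)=\infty$, so $s_n\le e_n$. We also have $P_n(\e)=0$ in this range. Indeed $t+\delta\xi_n(t)$ is nondecreasing, so moving averages of $\xi_n$ over short intervals to the left have slopes at least $-1/\delta$.

For $\e>s_n$ the tube contains some $g$ with $\inf g'>-1/\delta$. Hence \eqref{ident} applies to $h_n$, and $I_n(\e)=b_n+J_n(f_\e)$. Write $\tilde\mu_\e$ for $\mu^{h_n}$, so that $\tilde\mu_\e((t,1])=\delta^{-1}\log(1+\delta f'_\e(t))$. For $s_n<s<\e$, \eqref{ident} yields
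\begin{equation}\label{key}
I_n(s)-I_n(\e)\ge2(\e-s)\|\tilde\mu_\e\|+\int_0^1\frac{(f_s'-f_\e')^2}{1+\delta\max(f_s',f_\e')}.
\end{equation}
Set $u_n(\e):=L(1-I_n(\e))$, $S_n:=(Te_n)^{-2}$ and $Q_n:=S_n+Le_n$. Thus $\e_n=\sup\{\e:u_n(\e)<\Psi_n(\e)\}$.

\begin{lem}\label{lu}
We have $\pi/(4L)\le e_n\to0$ and $Q_n\ge L^{1/3}/2$. On $(e_n,\infty)$, $u_n$ is concave, nondecreasing and at least $\pi^2S_n/8$. For fixed $x$ and large $n$,
\[u_n(xe_n)\ge c_xQ_n\quad(x>1),\qquad u_n(xe_n)\le\frac{\pi^2S_n}{8x^2}-c_xQ_n\quad(0<x<1).\]
\end{lem}
\begin{proof}
For fixed $\e$, $f'_\e$ is bounded, so $J_n(f_\e)\to I(\e)<1$. Hence $e_n\to0$. The bound on $Q_n$ follows from $S_n(Le_n)^2=L/2$. The other assertions before the display follow from the definition of $e_n$, since $K:=I_n-b_n\ge0$ is convex and nonincreasing.

As $K(1)=0$, we have $K(\e')\le(1-\e'+\e)K(\e)$ for $\e<\e'\le1$. Letting $\e\downarrow e_n$ gives $u_n(xe_n)\ge(x-1)(1-b_n)Le_n$ for $x>1$. For $x<y<1$ we have $u_n(ye_n)<\pi^2S_n/(8y^2)$ and $K(xe_n)\ge(1+(y-x)e_n)K(ye_n)$. Therefore
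\[u_n(xe_n)\le(1+o(1))\frac{\pi^2S_n}{8y^2}-(y-x)(1-b_n)Le_n.\qedhere\]
\end{proof}

\paragraph{Poissonization and change of measure.}
Let $\Pi$ be a Poisson process of rate $N$ on $[0,1]$. Let $p_n(\e)$ be the probability that $(\Pi(t)-Nt)/(N\delta)$ stays within $\e$ of $f(t)$. We have $nF_n(a_nt)=Nt+N\delta\xi_n(t)$. On $\{\Pi(1)=j\}$, the density of the law of this process with respect to that of $\Pi$ is
\[\PP(\mathrm{Poisson}(n-N)=n-j)\big/\PP(\mathrm{Poisson}(n)=n).\]
For $j=N+N\delta y$ and $|y|\le2$, its logarithm is $-La_ny^2/(1-a_n)+O(1)$ by Stirling's formula, because $(N\delta)^3/n^2\to0$. So, uniformly in $\e\le1$,
\begin{equation}\label{depo}
P_n(\e)=p_n(\e)\exp\big(-Lb_n+O(1+a_nL\e)\big).
\end{equation}
The error term is $o(Q_n)$ when $\e=O(e_n)$.

The next fact is the case $\lambda=1/2$ of \cite[Theorem 1.2]{HKS}. In dimension one it is due to Klartag and Lehec \cite{KL}.

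\begin{Fact}\label{pl}
If $g_1,g_2,g_3:\mathbb Z^d\to[0,\infty)$ satisfy $g_1(x)g_2(y)\le g_3(\lfloor\frac{x+y}2\rfloor)\,g_3(\lceil\frac{x+y}2\rceil)$ for all $x,y$, then $\sum g_1\sum g_2\le(\sum g_3)^2$.
\end{Fact}

The probability mass function of $\Pi$ observed on a finite grid satisfies this hypothesis. Indeed, corresponding increments of the two rounded midpoints differ by at most $1$ and have the same sum as those of $x$ and $y$, and Poisson laws are log-concave. Multiply by the indicators of the tubes and refine the grid. Since $N\delta=2L/\delta$, we obtain
\begin{equation}\label{conc}
p_n(\e)\,p_n(\e')\le p_n\Big(\frac{\e+\e'}2+\frac\delta L\Big)^2.
\end{equation}

Given $\e>s_n$, put $r:=T\e$ and $S:=r^{-2}$. For $v\in[0,S]$ put
\[\phi(v):=(f-f_\e)(r^2v)/\e\in[-1,1],\qquad\sigma^2(v):=1+\delta f_\e'(r^2v).\]
Let $\nu$ and $\tilde\nu$ be the images of $Tr|\mu_\e|$ and $Tr|\tilde\mu_\e|$ under $t\mapsto t/r^2$. Let $X$ be a compensated Poisson process on $[0,S]$ with jumps of size $\delta/(Tr)$ and $\EE X(v)^2=\int_0^v\sigma^2$. Since $Tr=2L\e$, the jump size tends to $0$ when $\e\ge ce_n$. For an interval $D=[v_0,v_1]$ and $R\ge1$, put
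\[F_D^R(x,\nu):=\exp\Big(-\int_D|x|\,d\nu\Big)\mathbf 1\Big\{\sup_D|x-\phi|\le R\Big\}.\]
Measures on $D$ are always restricted to $(v_0,v_1]$, and we omit $D$ when $D=[0,S]$. We claim that
\begin{equation}\label{tilt}
e^{-\Psi_n(\e)}=\EE F^1(W,\nu),\qquad p_n(R\e)\ge e^{-LJ_n(f_\e)}\,\EE F^R(X,\tilde\nu),
\end{equation}
with equality when $R=1$. To see this, change the intensity of $\Pi$ to $N(1+\delta f_\e')$. With $Y(t):=(\Pi(t)-Nt-N\delta f_\e(t))/\sqrt N$, the old law has density $\exp(-LJ_n(f_\e)-T\int Yd\tilde\mu_\e)$ with respect to the new one. Under the new law, $Y(r^2\cdot)/r$ is distributed as $X$. This proves the inequality, and \eqref{sign} gives equality for $R=1$. The Cameron--Martin formula gives the first identity in the same way.

Recall that $|\log\PP(\|W\|\le r)+\pi^2S/8|\le1$. Anderson's inequality and the bound $\PP(\|W-g\|\le r)\ge e^{-J(g)/2}\PP(\|W\|\le r)$ thus give, for every $\e>0$,
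\begin{equation}\label{gauss}
\pi^2S/8-1\le\Psi_n(\e)\le\pi^2S/8+1+L(J(f)-I(\e)).
\end{equation}

\paragraph{Estimates on an interval.}
A \emph{core} is a pair of functions $(z,w)$ such that $z$ has finite energy, $0<w\le1$, $w^2$ is $1$-Lipschitz, and $|z-\phi|+w\le R$. Its \emph{gate} at $v$ is $G_v:=[z(v)-w(v)/2,\,z(v)+w(v)/2]$. For a process $Y$ with independent increments, write $Y^y:=y+Y-Y(v_0)$ and
\begin{align*}
\oF_D(Y,\nu)&:=\sup_y\EE F^R_D(Y^y,\nu)\le1,\\
\uF_D(Y,\nu)&:=\inf_{y\in G_{v_0}}\EE\big[F_D^R(Y^y,\nu);\,Y^y(v_1)\in G_{v_1}\big].
\end{align*}
If $z(0)=Y(0)=0$, then for every partition of $[0,S]$ into intervals,
\begin{equation}\label{markov}
\prod_D\uF_D(Y,\nu)\le\EE F^R(Y,\nu)\le\prod_D\oF_D(Y,\nu).
\end{equation}

\begin{lem}\label{ltube}
Let $\Sigma:=\int_D\sigma^2$.

(a) From any point of $G_{v_0}$, Brownian motion stays within $w$ of $z$ and ends in $G_{v_1}$ with probability at least $\exp(-C-C\int_D(z'^2+w^{-2}))$.

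(b) Let $z=0$, let $w$ be constant, and suppose that $\Sigma\ge w^2$ and that the jumps of $X$ are at most $cw$. The same probability for $X$ is at least $\exp(-C\Sigma/w^2)$.

(c) Let $\zeta>0$. If the jumps of $X$ are at most $c_\zeta$, then $\oF_D(X,\tilde\nu)\le C_\zeta\exp(-(1-\zeta)\pi^2\Sigma/8)$ for $R=1$.
\end{lem}
\begin{proof}
(a) First let $z=0$. From time $v$ make a step of length $\ell=w(v)^2/4$, the last step being possibly shorter. There are at most $1+5\int w^{-2}$ steps. During a step, $w\ge\max(0.85\,w(v),\,w(v)-\sqrt\ell/2)$. From a nonnegative point of the gate, it suffices that the increment stay within $0.7\sqrt\ell$ of $0$ and end in $[-\sqrt\ell/2,-\sqrt\ell/4]$. This has a fixed positive probability, and negative points are symmetric. For general $z$, use
\begin{equation}\label{cs}
\PP(W-g\in E)\ge\PP(W\in E)^2\exp\Big(-\int g'^2\Big)\qquad(g(0)=0),
\end{equation}
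which follows from the Cameron--Martin formula and the Cauchy--Schwarz inequality.

(b) Cut $D$ into pieces of variance between $w^2$ and $2w^2$ and apply Donsker's theorem to each.

(c) Cut $D$ into pieces of variance $A$ and discard the remainder. Given $\gamma>0$, if the jumps are small enough, Donsker's theorem and Anderson's inequality bound the factor of each piece by $\PP(\sup_{[0,A]}|W|\le1+\gamma)+\gamma$. Take $A$ large and then $\gamma$ small.
\end{proof}

Where $\delta f'_\e$ is large, $\nu$ can be much larger than $\tilde\nu$. To deal with this we build a core that contracts to $0$ at such places. Let $\e>e_n$ and $0<\lambda\le1/2$. Put $u:=u_n(\e)$, $\eta:=(1-e_n/\e)/2$, $s:=(1-\eta)\e$, and
\begin{gather*}
k:=(f_s-f_\e)(r^2\cdot)/\e,\qquad\bar\sigma^2:=1+\delta f_s'(r^2\cdot),\qquad\omega:=\max(1,\sigma^2/2,\bar\sigma^2/2),\\
\vartheta:=\tilde\nu+k'^2\omega^{-1}dv,\qquad\rho(v)^2:=\inf_{v'\in[0,S]}\big\{\lambda^2\omega(v')^{-2}+|v-v'|\big\}.
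\end{gather*}
By \eqref{key}, $u\ge\eta\|\tilde\nu\|+\frac14\int k'^2/\omega$. Applying \eqref{key} to the pair $(s',s)$ with $s'\downarrow e_n$ also gives $u\ge\eta Tr\|\tilde\mu_s\|$. Since $Tr\ge1$, it follows that
\begin{equation}\label{budget}
\|\vartheta\|\le2u/\eta,\qquad\Var\log\sigma^2\le\delta u/\eta,\qquad\int_0^S(\sigma^2-1)^2\le\delta^2S,
\end{equation}
and that the last two bounds hold for $\bar\sigma$ too.

\begin{lem}\label{lcore}
The pair $(z,w)=(\rho k,\eta\rho)$ is a core for $R=1$, and $|z|+w\le2\rho$. With a universal $C$, for every interval $D$,
\begin{gather}
-\log\uF_D(W,\nu)\le C\Big(1+\lambda\vartheta(D)+\eta^{-2}\int_D\rho^{-2}\Big),\label{gap}\\
\int_0^S(\rho^{-2}-\lambda^{-2})\le2\delta^2S/\lambda^2+8\delta u/\eta.\label{rho}
\end{gather}
In particular,
\begin{equation}\label{crude}
\Psi_n(\e)\le C\big(1+(\lambda/\eta+\delta/\eta^3)u+S/(\eta\lambda)^2\big).
\end{equation}
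\end{lem}
\begin{proof}
From $|k-\phi|\le1-\eta$ and $|\phi|\le1$ we get $|z-\phi|\le1-w$ and $|z|+w\le2\rho$. The function $\rho^2$ is positive and $1$-Lipschitz, and $\rho\le\lambda/\omega$. Hence $z'^2\le2\lambda^2k'^2/\omega+2\rho^{-2}$. Moreover
\[\frac{d\tilde\nu}{d\nu}(v)\ge\frac1{\max(\sigma^2(v-),\sigma^2(v))}\ge\frac{\rho(v)}{2\lambda}.\]
So every path $x$ within $w$ of $z$ satisfies $\int_D|x|\,d\nu\le4\lambda\tilde\nu(D)$. Now \eqref{gap} follows from Lemma \ref{ltube}(a).

The left side of \eqref{rho} equals $\int_0^{\lambda^2}|\{\rho^2<y\}|\,y^{-2}dy$. The set $\{\rho^2<y\}$ lies within distance $y$ of $E_y:=\{\lambda^2/\omega^2<y\}$. If $E_y$ has $j(y)$ components, then $|\{\rho^2<y\}|\le|E_y|+2yj(y)$. By \eqref{budget}, the first term contributes $\lambda^{-2}\int(\omega^2-1)\le2\delta^2S/\lambda^2$. Since $\omega(S)=1$, the coarea formula gives $\int_0^{\lambda^2}j(y)\,dy/y\le\Var\log\omega^2\le4\delta u/\eta$. This proves \eqref{rho}. Taking $D=[0,S]$ gives \eqref{crude}.
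\end{proof}

In the next lemma, it is essential that $C_w$ does not depend on the length of the interval.

\begin{lem}\label{lblock}
Let $2\le A\le|D|\le2A$ and $1\le R\le2$. Let $(z,w)$ be a core on $D$ with $w$ constant, put $M:=\sup_D|z|+w$, and assume $\nu(D)+\int_Dz'^2\le B$. There is $\gamma=\gamma(A,B,w)>0$ with the following property. Suppose that $|\tilde\nu-\nu|(D)\le\gamma$, and that $\PP(\sup_D|X^0-W^0|>\gamma)\le\gamma$ in some coupling. Then
\[\max\Big\{\frac{\oF_D(W,\nu)}{\uF_D(W,\nu)},\frac{\oF_D(X,\tilde\nu)}{\uF_D(W,\nu)},\frac{\oF_D(W,\nu)}{\uF_D(X,\tilde\nu)}\Big\}\le C_w\exp\Big(3M\nu(D)+3\int_Dz'^2\Big).\]
The constants are uniform for $w$ bounded away from $0$.
\end{lem}
\begin{proof}
Take $D=[0,\ell]$, write $F=F_D^R(\cdot,\nu)$, and allow $R\le3$ for the moment. Put $K:=C_w\exp(M\nu(D)+\int z'^2)$. We claim that, for $y\in\mathbb R$, $y'\in G_0$ and Borel $\psi\ge0$,
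\begin{equation}\label{harnack}
\EE\big[F(W^y)\psi(W^y(\ell))\big]\le K\,\EE\big[F(W^{y'})\psi(W^{y'}(\ell))\big].
\end{equation}
By symmetry assume $y>y'$. Let $Y,Y'$ be independent Brownian motions from $y,y'$. The process $Y^*$ that follows $Y'$ until they meet, and $Y$ afterwards, is a Brownian motion from $y'$. By \eqref{cs}, the event
\[E:=\{Y'\ge z-w\text{ on }[0,1],\ Y'(1)>z(1)+6\}\]
has probability at least $c_w\exp(-\int z'^2)$. On $E\cap\{F(Y)>0\}$ the paths meet before time $1$, and until then $z-w\le Y^*\le Y$. So $Y^*$ stays in the tube, $|Y^*|\le|Y|+M$, and $Y^*(\ell)=Y(\ell)$. As $E$ is independent of $Y$, \eqref{harnack} follows.

Apply \eqref{harnack} forwards in time, then backwards, then forwards again:
\begin{align*}
\oF_D(W,\nu)&\le\frac Kw\int_{G_0}\EE F(W^y)\,dy\\
&\le\frac{6K^2}{w^2}\int_{G_0}\EE[F(W^y);W^y(\ell)\in G_\ell]\,dy\le\frac{6K^3}w\,\uF_D(W,\nu).
\end{align*}
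The middle step uses the reversibility of Brownian motion under Lebesgue measure, and the fact that the tube has width at most $6$.

Return to $R\le2$. For $-w/4\le\zeta\le1$, let $V(\zeta)$ be $\uF_D(W,\nu)$ with $\zeta$ added to both $R$ and the half-width of $G_\ell$. By Pr\'ekopa's theorem $\log V$ is concave. It is nonpositive, and $V(-w/4)\ge c(A,B,w)$ by \eqref{cs}. Hence $V(\pm\gamma)=(1+O(\gamma))V(0)$, with a constant depending only on $A,B,w$. The coupling and the previous display, used with radius $R+\gamma$, give
\[\oF_D(X,\tilde\nu)\le e^{C_B\gamma}\frac{6K^3}{w}V(\gamma)+\gamma,\qquad\uF_D(X,\tilde\nu)\ge e^{-C_B\gamma}V(-\gamma)-\gamma.\]
It remains to take $\gamma$ small.
\end{proof}

\paragraph{Comparison of the two processes.}

\begin{lem}\label{lcomp}
Let $\e$ depend on $n$. Suppose that, along a subsequence, $\e/e_n\to x\in(1,\infty)$ and $u_n(\e)=O(S)$. Then along this subsequence, for each fixed $R>1$,
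\[\log\EE F^1(X,\tilde\nu)-o(S)\le-\Psi_n(\e)\le\log\EE F^R(X,\tilde\nu)+o(S).\]
\end{lem}
\begin{proof}
By Lemma \ref{lu}, $S\to\infty$. Also $\eta$ is bounded away from $0$, and $\|\vartheta\|=O(S)$. Constants below may depend on these bounds. Fix $\lambda$ and $A\ge2$, then a small $\gamma'>0$. Cut $[0,S]$ into blocks of equal length in $[A,2A]$. Call a block $D$ \emph{regular} if $\vartheta(D)\le A^2$ and both $|\sigma^2-1|$ and $|\bar\sigma^2-1|$ are at most $\gamma'$ on $D$. Call it \emph{good} if it and its neighbours are regular. The maximal intervals formed by the remaining blocks are called \emph{gaps}.

If $|\sigma^2-1|>\gamma'$ somewhere on a block, then either $|\sigma^2-1|>\gamma'/2$ on the whole block, or $\log\sigma^2$ varies there by at least $c(\gamma')$. By \eqref{budget} there are $o(S)$ such blocks, and likewise for $\bar\sigma$. At most $\|\vartheta\|/A^2$ blocks have $\vartheta(D)>A^2$. So the gaps have total length at most $CS/A+o(S)$. For large $A$ and $n$ there is a good block, and then each gap contains a regular block.

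On a good block, $\omega=1$, $\rho=\lambda$ and $|\tilde\nu-\nu|(D)\le\gamma'\vartheta(D)$. If $\gamma'$ is small and $n$ is large, Donsker's theorem supplies the coupling of Lemma \ref{lblock}. That lemma then applies, with $B=3A^2$, to both cores used below. It bounds the logarithms of the three ratios by $C_\lambda+C\lambda\vartheta(D)$. Write $\mathcal E$ for any quantity of the form $(C\lambda+C_\lambda/A+o(1))S$.

First take radius $1$ and the core of Lemma \ref{lcore}. By \eqref{gap} and \eqref{rho}, the sum of $-\log\uF_D(W,\nu)$ over the gaps is at most $\mathcal E$. By \eqref{markov} and Lemma \ref{lblock},
\begin{equation}\label{goodsum}
-\Psi_n(\e)\ge\sum_{D\text{ good}}\log\oF_D(W,\nu)-\mathcal E,
\end{equation}
and the same holds with $\oF_D(X,\tilde\nu)$ in the sum. Thus $-\Psi_n(\e)\ge\log\EE F^1(X,\tilde\nu)-\mathcal E$.

Next take radius $R$, where we may assume $1+\lambda\le R\le2$, and the core $(0,\lambda)$. Each gap has variance at least $1$, so Lemma \ref{ltube}(b) gives
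\[-\log\uF_D(X,\tilde\nu)\le\lambda\tilde\nu(D)+C\lambda^{-2}\int_D\sigma^2.\]
Since $\int_0^S|\sigma^2-1|\le\delta S$, the sum over the gaps is at most $\mathcal E$. Hence
\[\log\EE F^R(X,\tilde\nu)\ge\sum_{D\text{ good}}\log\oF_D(W,\nu)-\mathcal E\ge-\Psi_n(\e)-\mathcal E.\]
Let $n\to\infty$, then $A\to\infty$, then $\lambda\to0$.
\end{proof}

\begin{lem}\label{lthr}
The bounds on $\e_n$ in Theorem \ref{t1} hold. For each $\zeta>0$ and all large $n$,
\begin{equation}\label{thr}
P_n(e^{-\zeta}\e_n)\le\exp(-L-L^{1/4}),\qquad P_n(e^{\zeta}\e_n)\ge\exp(-L).
\end{equation}
\end{lem}
\begin{proof}
Fix $x<1$. By Lemma \ref{lu} and \eqref{gauss}, $u_n(xe_n)<\Psi_n(xe_n)$, so $\e_n\ge xe_n$. We also have
\begin{equation}\label{below}
P_n(xe_n)\le\exp(-L-c_xQ_n).
\end{equation}
Indeed, let $y=(1+x)/2$. If $ye_n\le s_n$, the left side vanishes. Otherwise bound $P_n(ye_n)$ by \eqref{depo}, \eqref{tilt}, Lemma \ref{ltube}(c) with $\Sigma\ge(1-\delta)S$, and Lemma \ref{lu}.

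If $\e\ge C_0e_n$ with $C_0\ge2$, then $\eta\ge1/4$, $S\le u/C_0^2$ and $u\ge cQ_n$. Taking $\lambda$ small and then $C_0$ large in \eqref{crude}, we get
\begin{equation}\label{above}
\Psi_n(\e)\le u_n(\e)/2\qquad(\e\ge C_0e_n).
\end{equation}
So $\e_n\le C_0e_n$. For \eqref{thr}, it suffices to show that each subsequence has a further subsequence on which it holds. We may therefore assume one of two cases.

\emph{Case 1: $u_n(2e_n)/S_n\to\infty$.} Fix $x>1$. By concavity $u_n(xe_n)/S_n\to\infty$. As $\lambda$ is arbitrary in \eqref{crude}, $\Psi_n=o(u_n)$ uniformly on $[xe_n,\infty)$. Hence $\e_n\sim e_n$.

Now take $\e=xe_n$ and a fixed $\lambda\le\eta/4$. By \eqref{budget} and Lemma \ref{ltube}(b), with $X$ prolonged if its variance is below $\lambda^2$,
\[\EE F^{1+\lambda}(X,\tilde\nu)\ge e^{-\lambda\|\tilde\nu\|}\,\PP(\sup|X|\le\lambda)\ge\exp(-u/2-C-CS/\lambda^2).\]
By \eqref{depo} and \eqref{tilt}, $L+\log P_n((1+\lambda)xe_n)\ge u/2-o(u)>0$. Together with \eqref{below}, this proves \eqref{thr}.

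\emph{Case 2: $u_n(2e_n)=O(S_n)$.} Then $Q_n=O(S_n)$, and by concavity $u_n(xe_n)=O(S_n)$ for each $x>1$. For $x>1$ put
\[\Gamma_n(x):=\frac{L+\log P_n(xe_n)}{S_n},\qquad\tilde\Gamma_n(x):=\frac{u_n(xe_n)-\Psi_n(xe_n)}{S_n}.\]
If $x_n\to x>1$ and $R>1$, then \eqref{depo}, \eqref{tilt} and Lemma \ref{lcomp} give
\begin{equation}\label{sand}
\Gamma_n(x_n)-o(1)\le\tilde\Gamma_n(x_n)\le\Gamma_n(Rx_n)+o(1).
\end{equation}
By \eqref{crude}, $\tilde\Gamma_n$ is pointwise bounded, and hence so is $\Gamma_n$. By Helly's theorem we may assume that $\Gamma_n$ converges on $(1,\infty)$ to a finite nondecreasing function $\Gamma$. Since $\delta/L=o(e_n)$, \eqref{conc} gives $\Gamma(x)+\Gamma(y)\le2\Gamma(x')$ whenever $x'>(x+y)/2$. So the right-continuous version of $\Gamma$ is monotone and midpoint concave, and $\Gamma$ is therefore continuous and concave. By \eqref{sand}, $\tilde\Gamma_n\to\Gamma$ locally uniformly. By \eqref{above}, $\Gamma(C_0)>0$.

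Put $x^*:=\inf\{x>1:\Gamma(x)>0\}$. Monotonicity and concavity imply $\Gamma<0$ on $(1,x^*)$ and $\Gamma>0$ on $(x^*,\infty)$. The convergence of $\tilde\Gamma_n$ gives $\e_n/e_n\to x^*$. The convergence of $\Gamma_n$ then gives \eqref{thr}, since $S_n\ge cL^{1/3}$. If $x^*=1$, the first inequality comes from \eqref{below} instead.
\end{proof}

\paragraph{End of the proof.}
For $n\le m$ write
\[\xi_m=\Big(\frac{na_nL_n}{ma_mL_m}\Big)^{1/2}\xi_n\Big(\frac{a_m}{a_n}\,\cdot\Big)+\Delta_{n,m}.\]
The process $\Delta_{n,m}$ depends only on $U_{n+1},\dots,U_m$. Doob's inequality for the martingales $\alpha_j(t)/(1-t)$ gives
\begin{equation}\label{doob}
\EE\|\Delta_{n,m}\|^2\le C\frac{m-n}{mL_m},\qquad\EE\|\xi_m-\Delta_{n,m}\|^2\le C\frac nm.
\end{equation}
Fix $\zeta>0$. Since $c/L\le\e_n\le1$, the integers of $[e^j,e^{j+1})$ can be split into $O((\log j)^5)$ classes such that any two members $n\le m$ of a class satisfy $m/n\le1+L_m^{-4}$ and $\e_n\le e^\zeta\e_m$. Let $m$ be the largest member of a class and $n$ any member. By \eqref{H}, $n/m\le a_m/a_n\le1$, and we know that $|f(t)-f(t')|\le|t-t'|^{1/2}$. Hence
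\[\|\xi_m-f\|\le\|\xi_n-f\|+CL_m^{-2}+\|\Delta_{n,m}\|.\]
By \eqref{doob}, $\PP(\|\Delta_{n,m}\|\le L_m^{-2})\ge1/2$. Conditioning on the first $n$ for which the event occurs, we obtain
\[\PP\big(\|\xi_n-f\|\le e^{-3\zeta}\e_n\text{ for some $n$ in the class}\big)\le2P_m(e^{-\zeta}\e_m).\]
By \eqref{thr}, the sum over the classes is at most $C\sum_j(\log j)^5j^{-1}\exp(-(\log j)^{1/4})<\infty$. So the lower limit in Theorem \ref{t1} is almost surely at least $e^{-3\zeta}$.

Now let $n_j:=j^{2j}$. The processes $\Delta_j:=\Delta_{n_{j-1},n_j}$ are independent, and $\sum_j\PP(\|\xi_{n_j}-\Delta_j\|>L_{n_j}^{-2})<\infty$ by \eqref{doob}. By \eqref{thr}, $P_{n_j}(e^\zeta\e_{n_j})\ge1/(2j\log j)$. Hence
\[\sum_j\PP\big(\|\Delta_j-f\|\le e^\zeta\e_{n_j}+L_{n_j}^{-2}\big)=\infty.\]
The two Borel--Cantelli lemmas show that the lower limit is almost surely at most $e^\zeta$. Let $\zeta\downarrow0$. \qed

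\subsection{Proof of Corollary \ref{c1}}
The function $Z_n(\e):=L+\log\PP(\|W/T-f\|\le\e)$ is concave and increasing, and vanishes at $q_n$. By definition,
\begin{equation}\label{Z}
u_n-\Psi_n=Z_n-L(I_n-I).
\end{equation}
Let $d_n$ solve $I(\e)+\pi^2/(16L^2\e^2)=1$, and put $\Sigma_n:=(Td_n)^{-2}$. Since $1-I(\e)\ge\e$ on $(0,1]$, we have $\Sigma_n\ge cL^{1/3}$. By \eqref{gauss}, $Z_n(d_n/2)<0$. Using the ball of radius $2d_n$ around $f_{d_n}$, we get $Z_n(3d_n)\ge\Sigma_n/2$. So $d_n/2\le q_n\le3d_n$, and concavity gives $\pm Z_n((1\pm\zeta)q_n)\ge c_\zeta\Sigma_n$.

Let $\e\asymp d_n$. The hypotheses give $\delta=o(\e)$ and $Lb_n=o(\Sigma_n)$. By concavity $L(1-I(\e))=O(\Sigma_n)$, and by \eqref{quad} $\|f_\e'\|\le(1-I(\e))/(2\e)$. Thus $\delta\|f'_\e\|\to0$. This also holds at $\e/2$, so $\e>s_n$, and
\[L|I_n(\e)-I(\e)|\le Lb_n+CL\delta\|f_\e'\|=o(\Sigma_n).\]
It follows that $e_n\le2d_n$, so $\e_n\le2C_0d_n$. Now \eqref{Z} gives $\e_n\sim q_n$. \qed

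\subsection{Proof of Theorem \ref{t2}}
(i) We have $h_n(x)\le2x^2$ for $x\ge-1/\delta$, and $h_n(x)\to x^2$ locally uniformly. As $f_\e'\to f'$ in $L^2$, it follows that $I_n(\e)\to J(f)$ whenever $s_n<\e\to0$. Since $I_n$ is nonincreasing and $e_n\ge s_n$, we conclude that $e_n$ is equivalent to the stated maximum. By \eqref{gauss}, uniformly for $1+\zeta\le x\le C_0$,
\[I_n(xe_n)+\Psi_n(xe_n)/L\le J(f)+(1-J(f))/x^2+o(1)<1.\]
So $\e_n\sim e_n$.

(ii) We need only treat Case 2 of Lemma \ref{lthr}, and show that $x^*=1$. Take $\e=xe_n$ with $x>1$. The functions $\delta^{-1}\log(1+\delta f'_\e)$ tend to $f'$ in measure, so $\|\tilde\mu_\e\|\to\infty$ by Helly's theorem. Since $Tr\|\tilde\mu_\e\|=O(S)$ by \eqref{budget}, we get $r^4/\e=Tr^3\to0$.

Use the blocks of Lemma \ref{lcomp}. The set of $t$ at which the remainder in \eqref{peano} is bounded by $j(t'-t)^2$ for all $t'$ has measure tending to $1$ as $j\to\infty$. Hence all but $o(S)$ blocks $D$ have the following property: on $D$ and its two neighbours, $f(r^2\cdot)/\e$ is within $1/A$ of an affine function. Let $\psi$ be this affine function minus $f_\e(r^2\cdot)/\e$. On these three blocks $|\psi-\phi|\le1/A$, and Fact \ref{kkt} gives $\psi\psi''\ge\nu/2$. So, as measures,
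\[(\psi^2/2)''\ge\psi'^2dv+\nu/2.\]
Integrate against a nonnegative cutoff that equals $1$ on $D$, is supported in the three blocks, and has second derivative $O(A^{-2})$. As $|\psi|\le2$, we obtain $\int_D\psi'^2+\nu(D)\le C/A$. Keeping $W$ within $1-1/A$ of $\psi$ now gives, for $R=1$,
\[\log\oF_D(W,\nu)\ge-\pi^2|D|/8-C.\]
On the $o(S)$ other good blocks, $\oF_D(W,\nu)\ge c(A,\lambda)$ by \eqref{gap}. By \eqref{goodsum}, $\Psi_n(\e)\le\pi^2S/8+\mathcal E$. Letting $n\to\infty$, $A\to\infty$ and $\lambda\to0$, and using Lemma \ref{lu}, we find $\Gamma(x)\ge(1-x^{-2})\pi^2/8>0$. Thus $x^*=1$. \qed

\subsection{Proof of Theorem \ref{t3}}
We first show that
\begin{equation}\label{GLlim}
L^{-1/3}Z_n(xL^{-2/3})\to\Theta_f(x)\qquad(x>0).
\end{equation}
This Brownian estimate goes back to \cite{GL}, and we include the argument. Here $r^{-2}=L^{1/3}/(2x^2)$ and $Tr^3=4x^3$. By the Cameron--Martin formula, it suffices to prove that for every finite signed measure $\mu=p(t)dt+\mu^s$ on $(0,1]$, as $r\to0$,
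\[r^2\log\EE\Big[\exp\Big(-r^{-3}\int W\,d\mu\Big);\|W\|\le r\Big]\to\|\mu^s\|+\int_0^1\Lambda(p(t))\,dt.\]
Note that $\Lambda$ is even. Both sides are $1$-Lipschitz in $\mu$. So we may assume that $p$ is a step function, and that the positive and negative parts of $\mu^s$ have disjoint compact null supports in $(0,1]$.

For the upper bound, estimate the singular part by $\|\mu^s\|$ and apply the Feynman--Kac formula on each step. For the lower bound, cover the two supports by finitely many disjoint closed intervals in $(0,1]$, of total length at most $\zeta^3$, each meeting only one support. On these intervals keep $W/r$ in $[-1,-1+\zeta]$ or in $[1-\zeta,1]$, according to the sign of $\mu^s$. They contribute at least $(1-\zeta)\|\mu^s\|-O(\zeta)$. Split the rest into finitely many intervals on which $p$ is constant. On each of them, the Feynman--Kac kernel between fixed compact subintervals of $(-1,1)$ has exponential rate $\Lambda(p)$ per unit of rescaled time. Letting $\zeta\to0$ proves \eqref{GLlim}.

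By \eqref{GLlim}, $\Theta_f$ is concave and nondecreasing, and the convergence is locally uniform. Since $|\Lambda(p)+\pi^2/8|\le|p|$ and $\Lambda(p)\sim|p|$ at infinity, $\Theta_f(0+)=-\infty$ and $\Theta_f(x)\sim2x\|\mu_0\|$ as $x\to\infty$. So $\Theta_f$ is an increasing bijection.

The identity $J(f-g)=1-2\int g\,d\mu_0+J(g)$ shows that $1-I(\e)\sim2\e\|\mu_0\|$ as $\e\to0$. The slopes of $f_\e$ are bounded by $\|f'\|$, and $s_n=0$. Comparing \eqref{ident}, for $h=h_n$ and $g=f$, with \eqref{quad} gives $J_n(f)-J_n(f_\e)=(1+O(\delta))(1-I(\e))$. Hence
\begin{equation}\label{bv}
I_n(\e)=I(\e)+\kappa_n+O(\delta\e),\qquad\kappa_n+\frac{\pi^2}{16L^2e_n^2}=(2\|\mu_0\|+o(1))\,e_n.
\end{equation}

If $\kappa$ is finite, then $\e_n\asymp e_n\asymp L^{-2/3}$. By \eqref{Z}, \eqref{GLlim} and \eqref{bv}, $L^{-1/3}(u_n-\Psi_n)(xL^{-2/3})\to\Theta_f(x)-\kappa$ locally uniformly. This gives the assertion.

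If $\kappa=+\infty$, then \eqref{bv} gives $e_n\sim\kappa_n/(2\|\mu_0\|)$ and $S_n=o(Le_n)$. By Lemma \ref{lu} we are in Case 1 of Lemma \ref{lthr}, so $\e_n\sim e_n$.

If $\kappa=-\infty$, then $e_n\sim\pi/(4L\sqrt{-\kappa_n})$ and $Le_n=o(S_n)$. By \eqref{gauss} and Lemma \ref{lu}, $\Psi_n(xe_n)\le\pi^2S_n/(8x^2)+o(S_n)<u_n(xe_n)$ uniformly for $1+\zeta\le x\le C_0$. Again $\e_n\sim e_n$. \qed

\subsection{Proof of Proposition \ref{p1}}
In this proof, $\xi_n$ and $\delta$ refer to the bandwidth $2a_n$. Thus $\Phi(t):=F_n(2a_nt)/(2a_n)=t+\delta\xi_n(t)$. Let $f$ be a point of $\SSS$ nearest to $\xi_n$, at distance $d$. Let $g:=f_\delta$ and $\tau(t):=t+\delta g(t)$. By \eqref{quad}, $\delta\|g'\|\le(1-J(g))/2$, so $\tau'\ge\max(1/2,J(g))$. The function $g^*(t):=(\tau^{-1}(t)-t)/\delta$ therefore has energy $\int_0^1g'^2/\tau'\le1$, and $\sqrt2\,g^*(\cdot/2)\in\SSS$.

We have $\|\Phi-\tau\|\le\delta(d+\delta)$, and $d\to0$ almost surely. So $|\Phi^{-1}-\tau^{-1}|\le2\delta(d+\delta)$ on $[0,1/2]$ for large $n$. Since
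\[\frac{\beta_n(a_nt)}{\sqrt{2a_nL}}=\frac{\sqrt2}{\delta}\big(\Phi^{-1}(t/2)-t/2\big),\]
this process is within $2\sqrt2(d+\delta)$ of $\SSS$. Finally $\delta=o(L^{-2/3})$, and $\limsup L^{2/3}d\le\epsilon_1$ almost surely by \cite[Theorem 2]{Varron}. \qed

\begin{thebibliography}{99}
\bibitem{Acosta} A. de Acosta, Small deviations in the functional central limit theorem with applications to functional laws of the iterated logarithm, \emph{Ann. Probab.} 11 (1983), 78--101.
\bibitem{Ber} P. Berthet, Functional Chung laws for small increments of the empirical process and a lower bound in the strong invariance principle, \emph{Period. Math. Hungar.} 61 (2010).
\bibitem{BL} P. Berthet and M. Lifshits, Some exact rates in the functional law of the iterated logarithm, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002), 811--824.
\bibitem{Csaki} E. Cs\'aki, A relation between Chung's and Strassen's laws of the iterated logarithm, \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980), 287--301.
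\bibitem{Deh} P. Deheuvels, Chung-type functional laws of the iterated logarithm for tail empirical processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 583--616.
\bibitem{DL} P. Deheuvels and M. Lifshits, Probabilities of hitting of shifted small balls by the centered Poisson process, \emph{Zap. Nauchn. Sem. POMI} 278 (2001), 63--85.
\bibitem{GL} N. Gorn and M. Lifshits, Chung's law and the Cs\'aki function, \emph{J. Theoret. Probab.} 12 (1999), 399--420.
\bibitem{Grill} K. Grill, A lim inf result in Strassen's law of the iterated logarithm, \emph{Probab. Theory Related Fields} 89 (1991), 149--157.
\bibitem{HKS} D. Halikias, B. Klartag and B. Slomka, Discrete variants of Brunn--Minkowski type inequalities, \emph{Ann. Fac. Sci. Toulouse Math.} 30 (2021); arXiv:1911.04392.
\bibitem{KL} B. Klartag and J. Lehec, Poisson processes and a log-concave Bernstein theorem, \emph{Studia Math.} 247 (2019), 85--107.
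\bibitem{LS} M. Lifshits and E. Setterqvist, Energy of taut strings accompanying Wiener process, \emph{Stochastic Process. Appl.} 125 (2015), 401--427.
\bibitem{Mason} D. M. Mason, A strong invariance theorem for the tail empirical process, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 24 (1988), 491--506.
\bibitem{Mog} A. A. Mogulskii, Small deviations in a space of trajectories, \emph{Theory Probab. Appl.} 19 (1974), 726--736.
\bibitem{Shm} E. Shmileva, Small ball probability for centered Poisson process of high intensity, \emph{Zap. Nauchn. Sem. POMI} 298 (2003), 280--303.
\bibitem{Varron} D. Varron, Clustering rates and Chung type functional laws of the iterated logarithm for empirical and quantile processes, arXiv:1201.5521 (2012).
\end{thebibliography}
\end{document}
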